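\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\title{On the parametric rate for the proportion of true null hypotheses:
an exact criterion on the zero set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-component model for $p$-values, the uniform distribution with
weight $\theta$ is mixed with an unknown density $f$. The efficient
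information for $\theta$ is positive when $f$ vanishes on a set of positive
measure, and existing estimators reach the parametric rate by finding an
interval inside this set. We show that positive measure is not sufficient,
that an interval is not necessary, and we locate the boundary. Let $f$ be
bounded and supported in intervals with unknown positions and lengths
$\ell_k$, where $\sum\ell_k<1$. A $\sqrt n$-consistent estimator exists if
and only if an explicit series converges. For regular sequences, the
condition is $\sum\sqrt{\ell_k\log\log(1/\ell_k)}<\infty$. If the series
converges, the information bound can be approached arbitrarily closely. If
it diverges, every estimator fails at some infinitely differentiable $f$.
We also determine the minimax risk, up to logarithmic factors, for every
sequence of lengths and every sample size.
\end{abstract}

\section{Introduction}

When many hypotheses are tested at once, an estimate of the proportion
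$\theta$ of true nulls is needed to calibrate procedures such as that of
\cite{BH}. In the usual model, the $p$-values $X_1,\dots,X_n$ are
independent with density
\begin{equation}\label{eq:model}
g(x)=\theta+(1-\theta)f(x),\qquad x\in[0,1],
\end{equation}
where the alternative density $f$ is unknown.

\cite{NM} asked when $\theta$ can be estimated at the parametric rate. They
found the efficient information to be $\delta/[\theta(1-\theta\delta)]$,
where $\delta$ is the Lebesgue measure of the zero set of $f$, and they
describe the problem as having two cases, $\delta>0$ and $\delta=0$. Their
$\sqrt n$-consistent estimators, however, require the zero set to contain an
interval. This leaves open what separates the two regimes: the measure of
the zero set, its interior, or some other feature. We show that it is the
lengths of its gaps.

Let $\ell=(\ell_k)_{k\ge1}$ be a non increasing sequence of non negative
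numbers with $\sum_k\ell_k=1-\delta$, where $\delta\in(0,1)$. Define
\begin{align*}
\cF_\ell&=\Big\{\text{bounded densities $f$ that vanish outside }
\textstyle\bigcup_kG_k\\
&\hspace{3cm}\text{for some intervals $G_k\subset[0,1]$ of lengths }\ell_k\Big\},\\
\cP_\ell&=\big\{\theta+(1-\theta)f:\ \theta\in[0,1],\ f\in\cF_\ell\big\}.
\end{align*}
The intervals are unknown, and they may overlap or have a dense union. The
zero set has measure at least $\delta$, so $\theta=\operatorname{ess\,inf}g$
is identifiable. By outer regularity, every bounded density whose zero set
has positive measure belongs to some $\cF_\ell$. The model of \cite{NM} with
$\delta>0$ is contained in the case $\ell=(1-\delta,0,0,\dots)$.

We say that $G_k$ has \emph{scale} $j\ge0$ if $2^{-j-1}<\ell_k\le2^{-j}$. Let
$s_j$ be the number of intervals of scale $j$, and put
\[
b_j=s_j2^{-j/2},\qquad
\varphi(b)=b\sqrt{\log(e+1/b)},\qquad\varphi(0)=0 .
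\]

\begin{thm}\label{thm:main}
There exists an estimator with $\sqrt n(\hat\theta_n-\theta)=O_\pr(1)$ at
every point of $\cP_\ell$ if and only if
\begin{equation}\label{eq:C}
\sum_{j\ge0}\varphi(b_j)<\infty .
\end{equation}
\end{thm}

For example, when $\ell_k\asymp(k\log k)^{-2}(\log\log k)^{-\gamma}$, the
parametric rate is possible exactly for $\gamma>3$. Both halves of the
theorem hold in a stronger form. Under~\eqref{eq:C}, the quadratic risk is
uniformly $O(1/n)$ over densities with a given bound, and one can come
arbitrarily close to the efficient oracle that knows the zero set.
Without~\eqref{eq:C}, even $f\in C^\infty$ does not help. Moreover, a partial
sum of the series gives the minimax risk at each sample size, up to powers of
its own logarithm.

The form of~\eqref{eq:C} has a simple interpretation. An interval of length
$\ell_k$ can hide a mass $\sqrt{\ell_k/n}$ in the sampling noise, so scale
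$j$ hides about $b_j/\sqrt n$. When $b_j$ is small, the intervals of that
scale are so rare that they can carry $\sqrt{\log(1/b_j)}$ times more without
being noticed. The masses hidden at different scales add up.

We now discuss earlier work. The estimator of \cite{SS} and \cite{Storey} is
the normalised count of a fixed interval. The interval is chosen from the
data by \cite{CR}, whose procedure is shown to be $\sqrt n$-consistent by
\cite{NM}, and by \cite{GR}, who also obtain finite sample control of the
false discovery rate. When $f$ vanishes at a single point, nonparametric
rates are given by \cite{GW}. In mixture proportion estimation, \cite{BLS}
minimise a ratio of counts over Vapnik--Chervonenkis classes, and
\cite{Scott} derives the rate $\sqrt{\log n/n}$ under a support condition
which, in model~\eqref{eq:model}, again means that $f$ vanishes on an
interval. These analyses control the empirical measure uniformly over the
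candidate sets. No such control holds over the zero sets of $\cF_\ell$: when
infinitely many $\ell_k$ are positive, the $G_k$ can cover the whole sample.
The minimum distance estimator of \cite{PS} is discussed in
Remark~\ref{rem:PS}.

That positive information need not give a parametric rate was shown in other
models by \cite{RB}, and we follow their idea of superposing perturbations
along a sequence of sample sizes. The closest quantitative result is due to
\cite{CDRV}, who find the minimax rate for the baseline of a Gaussian vector
with one-sided contamination. This is a Gaussian analogue of our problem with
a single scale, and Lemma~\ref{lem:moments} adapts their moment matching
argument, which goes back to \cite{LNS}. Condition~\eqref{eq:C} concerns the
accumulation of infinitely many scales. It requires a prior that acts on all
scales at once, which we analyse by the second moment method \citep{IS}, and
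a new estimator. The estimator applies a one-sided version of the truncation
of \cite{Huber} recursively along a tree, as in tree pruning \citep{Donoho},
and recentres after each step. The idea of classifying sets by the lengths of
their gaps is that of \cite{BT}.

Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:upper}
constructs the estimators and gives the upper bounds, and
Section~\ref{sec:examples} contains examples. The proofs are in
Section~\ref{sec:proofs}, except for those of three lemmas, which are in
Appendix~\ref{app}.

\section{Lower bounds for the rate and for the quadratic risk}\label{sec:lower}

We write $|A|$ for the Lebesgue measure of $A$, $\omega_n(A)$ for the number
of observations in $A$, and $u=(1-\theta)f$. The constants $c,C$ may change
from line to line. The function $\varphi$ is increasing and subadditive, and
$\varphi(b)\ge b$.

The information bound does not see the shape of the zero set $Z=\{f=0\}$.
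Indeed, let $\theta\in(0,1)$ and $Z_\epsilon=\{f\le\epsilon\}$, and let $q$
be the density proportional to $g\ind_{\{f>\epsilon\}}$. The path
$g+s(\ind_{Z_\epsilon}-|Z_\epsilon|q)$ stays in $\cP_\ell$ for small $|s|$
and has parameter $\theta+s$. As $\epsilon\to0$, its Cram\'er--Rao bound
tends to $\theta(1/|Z|-\theta)$. This is the bound of \cite{NM}, and it is
the normalised variance of the oracle
\begin{equation}\label{eq:oracle}
\theta_n^\star=\frac{\omega_n(Z)}{n|Z|}.
\end{equation}
The next result shows that this finite bound can be entirely misleading.

\begin{thm}\label{thm:pointwise}
Suppose that~\eqref{eq:C} fails. There is a sequence $c_n\to\infty$, with
$c_n=o(n^{1/4})$, that has the following property. For every estimator
$\hat\theta_n$, there exist $\theta\in(0,1)$ and an infinitely differentiable
$f\in\cF_\ell$ under which $\sqrt n(\hat\theta_n-\theta)/c_n$ is not bounded
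in probability.
\end{thm}

\begin{remark}\label{rem:PS}
The results of \cite{NM} for intervals are not affected, but they do not
extend to all zero sets of positive measure. Also, Theorem~3 of \cite{PS}
(numbered as in the arXiv version) states the pointwise rate $c_n/\sqrt n$,
for any $c_n\to\infty$ with $c_n=o(n^{1/4})$, without a condition on $f$. By
Theorem~\ref{thm:pointwise}, such a statement needs an additional assumption.
\end{remark}

We turn to finite samples. For $M>1$, let
$\cP_\ell(M)=\{g\in\cP_\ell:g\le M\}$ and
\[
R_n=\inf_{\hat\theta_n}\ \sup_{g\in\cP_\ell(M)}\esp_g(\hat\theta_n-\theta)^2 .
\]
With $J=\lfloor\log_2n\rfloor$, define
\[
B_n=\sum_{j\le J}b_j,\qquad
\rho_n=\sum_{k:\,\ell_k\le2^{-J-1}}\ell_k,\qquad
\Gamma_n=1+\sum_{j\le J}\varphi(b_j)+\sqrt n\,\rho_n .
\]
Thus $\rho_n$ is the total length of the intervals that are too short to be
resolved. Since $n<2^{J+1}$, we have
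\begin{equation}\label{eq:rho}
\sqrt n\,\rho_n\le\sum_{j>J}b_j .
\end{equation}
Hence $\Gamma_n$ is bounded if and only if~\eqref{eq:C} holds.

\begin{thm}\label{thm:lower}
There is $c>0$, depending only on $M$, such that for every $\ell$ and every
$n\ge1$,
\[
1+\sqrt{nR_n}\ \ge\ \frac{c\,\Gamma_n}{\log^{5/2}(e\Gamma_n)} .
\]
\end{thm}

\section{Upper bounds for the quadratic risk and near efficiency}\label{sec:upper}

Section~\ref{sec:tree} introduces an estimator whose risk matches
Theorem~\ref{thm:lower} up to logarithms. Section~\ref{sec:free} gives a
version that needs no knowledge of $\ell$, and Section~\ref{sec:onestep}
approaches the information bound.

\subsection{A recursively truncated histogram}\label{sec:tree}

The construction uses a number $\delta\in(0,1)$, a number
$\eta\in(0,\delta/12]$ and weights $w_0,\dots,w_J\ge0$ with $\sum w_j\le1$.
Let $Q=\lceil16/\delta\rceil$. For $0\le j\le J$, let $\cD_j$ be the
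partition of $[0,1)$ into $Q2^j$ half-open intervals of equal length, called
the \emph{cells} of level $j$. Put
\[
p_j=\eta(w_j+2^{j-J}),\qquad x_j=\log(1/p_j),\qquad
\tau_j=1+x_j+\sqrt{2n2^{-j}x_j}.
\]
Then $p:=\sum_jp_j\le3\eta\le\delta/4$. We write $\tau_I=\tau_j$ for
$I\in\cD_j$.

Let $t\in[0,1]$ be a candidate value of $\theta$, and let $\pi_t$ denote a
Poisson process on $[0,1)$ with constant intensity $nt$. For a finite
configuration of points $\omega$, define recursively, from level $J$ to level
$0$,
\begin{align*}
V_t(I;\omega)&=
\begin{cases}
\omega(I)-nt|I| & \text{if } I\in\cD_J,\\
S_t(I';\omega)+S_t(I'';\omega) & \text{if $I\in\cD_j$, $j<J$, has halves $I',I''$,}
\end{cases}\\
S_t(I;\omega)&=\min\{V_t(I;\omega),\tau_I\}+\esp\big(V_t(I;\pi_t)-\tau_I\big)_+ .
\end{align*}
The last term does not depend on the data, and is the same for all cells of
one level. It ensures that $V_t(I;\pi_t)$ and $S_t(I;\pi_t)$ are centred.
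For a family $\cA$ of cells of one level, let
$S_t(\cA;\omega)=\sum_{I\in\cA}S_t(I;\omega)$. A large negative value of
$S_t(\cD_0;\omega_n)$ is evidence that $t>\theta$. With
$\cT=[0,1]\cap n^{-1/2}\mathbb Z$, we set
\begin{equation}\label{eq:estimator}
\hat\theta_n=\max_{t\in\cT}\Big\{t+\frac4{\delta n}
\min\big(S_t(\cD_0;\omega_n),0\big)\Big\}\in[0,1].
\end{equation}

A union bound over the cells of level $j$ would require $x_j$ to be of order
$j$. Here $x_j$ may be of order $\log j$, or smaller. Many cells that contain
only null $p$-values are therefore truncated, and the recentring returns what
they lose on average. The estimator does not try to identify the intervals
$G_k$. It only limits the contribution of each of them.

\begin{prop}\label{prop:oracle}
Let $g=\theta+u$ be any density with $\theta\in[0,1]$ and $u\ge0$.
\begin{itemize}
\item[i)] We have $\esp(\theta-\hat\theta_n)_+^2\le81/(\delta^2n)$.
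\item[ii)] For every family $\cE$ of cells whose union $E$ satisfies
$|E|\le1-3\delta/4$,
\[
\big[\esp(\hat\theta_n-\theta)^2\big]^{1/2}\le
C_\delta\Big(\frac1{\sqrt n}+\frac1n\sum_{I\in\cE}\tau_I+\int_{E^c}u\Big),
\]
where $C_\delta$ depends only on $\delta$.
\end{itemize}
\end{prop}

By i), whatever the alternative, $\theta$ is underestimated by at most
$O_\pr(n^{-1/2})$. This is the direction that matters for error control.
Part ii) gives the main upper bound.

\begin{thm}\label{thm:upper}
Take $\delta=1-\sum\ell_k$, $\eta=\delta/12$ and $w_j=b_j/(1+B_n)$. There is
$C$, depending only on $\delta$ and $M$, such that for every $n\ge1$,
\[
\sup_{g\in\cP_\ell(M)}\big[n\,\esp_g(\hat\theta_n-\theta)^2\big]^{1/2}
\le C\,\Gamma_n\log^{1/2}(e\Gamma_n).
\]
\end{thm}

The estimator does not depend on $M$, so Theorems~\ref{thm:pointwise}
and~\ref{thm:upper} prove Theorem~\ref{thm:main}. By Theorems~\ref{thm:lower}
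and~\ref{thm:upper}, $1+\sqrt{nR_n}$ equals $\Gamma_n$ up to powers of
$\log(e\Gamma_n)$. We do not determine the exact logarithmic factor when
$\Gamma_n\to\infty$.

\subsection{A procedure without tuning parameters}\label{sec:free}

For each integer $m\ge2$, let $\hat\theta_n^{(m)}$ be the
estimator~\eqref{eq:estimator} with $\delta=1/m$, $\eta=1/(12m)$ and
$w_j=(j+2)^{-2}$. Define
$\check\theta_n=\min_{m\ge2}\{\hat\theta_n^{(m)}+m^2/\sqrt n\}$.

\begin{prop}\label{prop:free}
The estimator $\check\theta_n$ is $\sqrt n$-consistent on $\cP_\ell$ for
every $\ell$ such that
\begin{equation}\label{eq:LL}
\sum_{k:\,\ell_k>0}\sqrt{\ell_k\log\log(e^e/\ell_k)}<\infty .
\end{equation}
\end{prop}

We show in Section~\ref{sec:examples} that~\eqref{eq:LL} is equivalent
to~\eqref{eq:C} for regular sequences. For these, not knowing $\ell$ does not
move the boundary.

\subsection{A one-step correction}\label{sec:onestep}

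Under~\eqref{eq:C}, a Newton step based on $S_t$ brings the estimator close
to the oracle~\eqref{eq:oracle}. The step has the form
\begin{equation}\label{eq:onestep}
\tilde\theta_n=\hat t+\frac{S_{\hat t}(\cA;\omega_n)}{n|A|},
\end{equation}
where $\hat t\in\cT$ is a preliminary estimate and $\cA$ is a family of
cells, with union $A$, that is selected to avoid the longest intervals. The
precise choices are given in Section~\ref{sec:proof_onestep}.

\begin{thm}\label{thm:efficient}
Assume~\eqref{eq:C} and let $\epsilon>0$. There is an estimator
$\tilde\theta_n$, depending only on $\ell$ and $\epsilon$, such that
\[
\limsup_{n\to\infty}\pr\big(\sqrt n\,|\tilde\theta_n-\theta_n^\star|>\epsilon\big)\le\epsilon
\]
for every $\theta\in(0,1)$ and every $f\in\cF_\ell$ whose zero set has
measure exactly $\delta$.
\end{thm}

At these points, the law of $\sqrt n(\tilde\theta_n-\theta)$ is
asymptotically within L\'evy distance $\epsilon$ of the optimal law
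$N(0,\theta(1/\delta-\theta))$. Thus the information bound can be approached
as soon as the parametric rate is possible at all.

\section{Examples}\label{sec:examples}

\paragraph{Regular sequences.}
Condition~\eqref{eq:LL} is equivalent to
$\sum_jb_j\sqrt{\log(j+2)}<\infty$. It implies~\eqref{eq:C}, because
\[
\varphi(b_j)\le b_j\sqrt{\log(e+(j+2)^2)}+\varphi((j+2)^{-2}).
\]
Call $\ell$ regular if $b_j=O(j^{-a})$ for some $a>0$. In that case
$\log(e+1/b_j)\ge c\log(j+2)$, so the two conditions are equivalent. The
sequence $\ell_k\asymp(k\log k)^{-2}(\log\log k)^{-\gamma}$ is regular,
and~\eqref{eq:LL} holds if and only if $\gamma>3$. For $2<\gamma\le3$, the
parametric rate is impossible although $\sum\sqrt{\ell_k}<\infty$.

\paragraph{Power laws.}
Let $\ell_k\asymp k^{-a}$ with $a>1$. Theorems~\ref{thm:lower}
and~\ref{thm:upper} give the following orders. For a given $\delta$, the
information bound is the same in all three cases.
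\begin{center}
\begin{tabular}{c|c|l}
 & $\Gamma_n$ & minimax quadratic risk\\ \hline
$a>2$ & $1$ & $O(1/n)$\\
$a=2$ & $\log n$ & $(\log n)^2/n$, up to powers of $\log\log n$\\
$1<a<2$ & $n^{1/a-1/2}$ & $n^{-2(1-1/a)}$, up to powers of $\log n$
\end{tabular}
\end{center}

\paragraph{Higher dimensions.}
Theorem~\ref{thm:main} holds unchanged for a uniform background on $[0,1]^d$
and a bounded $f$ supported in balls with volumes $\ell_k$ and unknown
centres. Interleaving binary digits identifies the cube with $[0,1]$,
preserves the measure, and maps dyadic cubes to intervals. Each ball is
covered by a bounded number of dyadic cubes of comparable volume, with total
volume at most $(1+\delta/2)\ell_k$. So the model is contained in some
$\cP_{\ell'}$, where $\ell'$ is obtained from $\ell$ by bounded repetitions
and dilations. Conversely, for a small constant $c_d$, an interval of length
$c_dv$ is covered by the images of two balls of volume $v$. So the model
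contains $\cP_{\ell''}$ with $\ell''_k=c_d\ell_{2k}$. By subadditivity of
$\varphi$, condition~\eqref{eq:C} is the same for $\ell$, $\ell'$ and
$\ell''$.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs from Section~\ref{sec:lower}}

We use two lemmas. The first hides mass at many scales simultaneously.

\begin{lem}\label{lem:prior}
There are absolute constants $\epsilon_0,C>0$ with the following property.
Let $J\ge0$ be any integer, let $0<\epsilon\le\epsilon_0$, and let
$a_0,\dots,a_J\ge0$ satisfy $\sum a_j^{3/2}\le1$. There is a random
$C^\infty$ function $U$ on $[0,1]$ such that:
\begin{itemize}
\item[i)] $0\le U\le C\epsilon2^{J/2}$, and each derivative of $U$ has a
deterministic bound;
\item[ii)] $U$ vanishes outside a union consisting, for each $j\le J$, of at
most $a_j2^{j/2}$ intervals of length $2^{-j-1}$;
\item[iii)] $m=\int U$ is deterministic and
$\sum_j\varphi(a_j)\le C(1+m/\epsilon)$;
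\item[iv)] $\esp\exp\int(U-m)(U'-m)\le2$, where $U'$ is an independent copy
of $U$.
\end{itemize}
\end{lem}

The second lemma deals with the scales at which $b_j$ is not small.

\begin{lem}\label{lem:moments}
Let $D=B_n+\sqrt n\sum_{j>J}s_j2^{-j}$, where $J=\lfloor\log_2n\rfloor$. Then
\[
1+D\le C(1+\sqrt{nR_n})\log^2(e+D),
\]
where $C$ depends only on $M$.
\end{lem}

Let $U$ be as in Lemma~\ref{lem:prior} with $m\le\sqrt n$, and let $g_0\ge1/2$
be a density. We claim that for every event $\Omega$ depending on the sample,
\begin{equation}\label{eq:transfer}
\pr_{g_0}(\Omega)\le\tfrac18\ \Longrightarrow\
\pr_g(\Omega)\le\tfrac12\ \text{ for some realisation of }\
g=g_0+\frac{U-m}{2\sqrt n}.
\end{equation}
Consider the mixture of the laws of $n$ observations from $1+(U-m)/\sqrt n$.
Its likelihood ratio with respect to the uniform law has second moment
\[
\esp\Big(1+\frac1n\int(U-m)(U'-m)\Big)^n\le2 .
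\]
By the Cauchy--Schwarz inequality, a randomised test of size at most $1/8$
has power at most $1/2$ against this mixture. Now keep each observation with
probability $1/2$, and otherwise replace it by a draw from the density
$2g_0-1$. This sends the uniform density to $g_0$, and $1+(U-m)/\sqrt n$ to
$g$. The test that rejects when the new sample lies in $\Omega$
gives~\eqref{eq:transfer}.

\begin{proof}[Proof of Theorem~\ref{thm:pointwise}]
There is a sequence $0\le a_j\le b_j$ with $\sum a_j^{3/2}<\infty$ and
$\sum\varphi(a_j)=\infty$. If $\sum b_j<\infty$, take $a_j=b_j$. Otherwise,
split the scales into consecutive finite blocks on which $b_j$ sums to at
least one, and rescale the $r$-th block so that its sum is $1/r$.

For each integer $q\ge1$, apply Lemma~\ref{lem:prior} with
$\epsilon=\epsilon_0$ to a long finite stretch of this sequence, taken far
enough out. We obtain a random function $U_q$ that uses finitely many scales,
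all at least $q$, and has integral $m_q\ge q^2$. Let $c_n$ be integers that
tend to infinity so slowly that, for large $n$, $U_{c_n}$ and its first $c_n$
derivatives are bounded by $n^{1/4}$. In particular $c_n\le n^{1/8}$ for
large $n$.

Suppose that $\sqrt n(\hat\theta_n-\theta)/c_n$ is bounded in probability at
every smooth point of $\cP_\ell$ with $\theta\in(0,1)$. We construct smooth
points $g_k=\theta_k+u_k$ of $\cP_\ell$, each using finitely many scales, with
$\theta_k\in[1/2,3/4]$. Start from $\theta_0=3/4$, a smooth $u_0$ supported in
an interval of length $\ell_1$, and $n_{-1}=1$. Given $g_k$, choose
$L_k\ge k+1$ such that for all large $n$,
\[
\pr_{g_k}\big(\sqrt n|\hat\theta_n-\theta_k|>L_kc_n\big)\le1/8 .
\]
Take such an $n=n_k>n_{k-1}$, so large that $q=c_{n_k}$ exceeds $4L_k$ and
all the scales used so far, and that $n_k^{-1/4}\le2^{-k-3}/n_{k-1}$.
By~\eqref{eq:transfer}, there is a realisation of $U_q$ for which
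\[
\theta_{k+1}=\theta_k-\frac{m_q}{2\sqrt{n_k}},\qquad
u_{k+1}=u_k+\frac{U_q}{2\sqrt{n_k}}
\]
define a density under which the event above has probability at most $1/2$.
Since $m_q\ge4L_kc_{n_k}$,
\begin{equation}\label{eq:bad}
\pr_{g_{k+1}}\big(\sqrt{n_k}(\hat\theta_{n_k}-\theta_{k+1})\ge L_kc_{n_k}\big)\ge1/2 .
\end{equation}

The decrements of $\theta_k$ sum to at most $1/8$. The function
$u_{k+1}-u_k$ and its first $k$ derivatives are bounded by $2^{-k}$. Hence
$g_k$ converges to a $C^\infty$ density $g=\theta+u$, with
$1/2\le\theta\le\theta_k$ for all $k$. Each scale $j$ is used at one step at
most, and with at most $s_j$ intervals, so $g\in\cP_\ell$. Finally,
$n_k\|g-g_{k+1}\|_\infty\le1/8$. Therefore~\eqref{eq:bad} remains true with
$(g,\theta)$ in place of $(g_{k+1},\theta_{k+1})$ and $3/8$ in place of
$1/2$. As $L_k\to\infty$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
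Let $a_j=b_j\ind\{b_j\le(1+B_n)^{-2}\}$ for $j\le J$. Then
$\sum a_j^{3/2}\le B_n/(1+B_n)\le1$. Apply Lemma~\ref{lem:prior} with
$\epsilon$ so small, in terms of $M$, that $U\le\min(1,M-1)\sqrt n$. The
uniform density $g_0$ and the densities $g$ of~\eqref{eq:transfer} belong to
$\cP_\ell(M)$, with parameters $1$ and $1-m/(2\sqrt n)$.
Applying~\eqref{eq:transfer} to $\Omega=\{\hat\theta_n\le1-m/(4\sqrt n)\}$
gives $nR_n\ge m^2/128$. Hence
\[
\sum_{j\le J}\varphi(a_j)\le C(1+\sqrt{nR_n}).
\]
The other scales $j\le J$ contribute at most
$B_n\sqrt{\log(e+(1+B_n)^2)}$ to $\Gamma_n$. Since
$B_n+\sqrt n\rho_n\le D\le2\Gamma_n$, Lemma~\ref{lem:moments} gives
\[
\Gamma_n\le\sum_{j\le J}\varphi(a_j)+C(1+D)\sqrt{\log(e+D)}
\le C(1+\sqrt{nR_n})\log^{5/2}(e\Gamma_n).\qedhere
\]
\end{proof}

\subsection{Proofs from Sections~\ref{sec:tree} and~\ref{sec:free}}

The next lemma shows that truncation does not increase the fluctuations of
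the count, keeps most of its sensitivity to the background intensity, and
caps the effect of each cell.

\begin{lem}\label{lem:tree}
Let $t\in[0,1]$, let $\cA\subset\cD_i$ have union $A$, and put
$F(\omega)=S_t(\cA;\omega)$.
\begin{itemize}
\item[i)] Adding a point $x$ to $\omega$ increases $F$ by an amount
$\nabla_xF(\omega)\in[0,\ind_A(x)]$.
\item[ii)] Let $\pi$ be any Poisson process with finite intensity measure.
The second and fourth central moments of $F(\pi)$ are at most those of
$\pi(A)$.
\item[iii)] $S_t(I;\omega)\le2\tau_I$ for every cell $I$ and every $\omega$.
\item[iv)] For $0\le s\le t$,
\[
-n(t-s)|A|\le\esp F(\pi_s)\le-(1-p)n(t-s)|A|,\qquad
\Var\big(\pi_s(A)-F(\pi_s)\big)\le np .
\]
\item[v)] Let $\cE$ be a family of disjoint cells of levels at least $i$,
with union $E\subset A$. For all configurations $\omega,\omega'$,
\[
0\le F(\omega+\omega')-F(\omega)\le
\omega'(A\setminus E)+\sum_{I\in\cE}\big(2\tau_I-S_t(I;\omega)\big).
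\]
\end{itemize}
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Write $S_t(\omega)=S_t(\cD_0;\omega)$. Extend the sample to an infinite
sequence, and let $N$ be an independent Poisson variable with mean $n$. The
first $N$ points form a Poisson process $\pi$ with intensity $ng$. By
Lemma~\ref{lem:tree}~i), replacing $\omega_n$ by $\pi$
changes~\eqref{eq:estimator} by at most $4|N-n|/(\delta n)$, whose $L^2$ norm
is $4/(\delta\sqrt n)$. It is therefore enough to study the estimator
computed from $\pi$.

Let $t_0$ be the largest point of $\cT$ with $t_0\le\theta$. The process
$\pi$ contains a copy of $\pi_{t_0}$, so
$S_{t_0}(\pi)\ge S_{t_0}(\pi_{t_0})$. The latter variable is centred and has
variance at most $n$. Including the error of the replacement, the $L^2$ norm
of $(\theta-\hat\theta_n)_+$ is at most $(1+8/\delta)/\sqrt n$. This
proves~i).

For ii), keep only the maximal cells of $\cE$, which are disjoint. Write
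$\pi=\pi_\theta+\pi'$, where $\pi'$ has intensity $nu$, and put
$\Delta=2\sum_{I\in\cE}\tau_I+n\int_{E^c}u$. For $t>\theta$, parts iv) and v)
of Lemma~\ref{lem:tree} give
\[
\esp S_t(\pi)\le-(1-p)n(t-\theta)+\Delta+n(t-\theta)|E|
\le-\frac\delta2\,n(t-\theta)+\Delta .
\]
Let $\xi_t=4(S_t(\pi)-\esp S_t(\pi))/(\delta n)$. The terms
of~\eqref{eq:estimator} with $t\le\theta$ are at most $\theta$. Those with
$t>\theta$ are at most $\theta+4\Delta/(\delta n)+\xi_t-(t-\theta)$. By
Lemma~\ref{lem:tree}~ii), $\esp\xi_t^2\le C_\delta/n$ and
$\esp\xi_t^4\le C_\delta/n^2$. We use the first bound at the first grid point
above $\theta$, and the inequality $(y-a)_+^2\le y^4/a^2$ at the others. This
gives
\[
\sum_{t\in\cT,\,t>\theta}\esp\big(\xi_t-(t-\theta)\big)_+^2
\le\frac{C_\delta}n+\sum_{k\ge1}\frac{C_\delta}{n^2}\,\frac n{k^2}
\le\frac{C_\delta'}n .
\]
So the $L^2$ norm of $(\hat\theta_n-\theta)_+$ is at most
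$C_\delta(n^{-1/2}+\Delta/n)$. Together with i), this proves ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first allow arbitrary weights and any $\delta\le1-\sum\ell_k$. We have
\[
1\le x_j\le\log(1/\eta)+J-j\le C_\eta n2^{-j},
\]
so $\tau_j\le C_\eta\sqrt{n2^{-j}x_j}$. Also $x_j\le C_\eta\log(e/w_j)$.
Therefore, when $s_j>0$,
\begin{equation}\label{eq:cost}
s_j\tau_j/\sqrt n\le C_\eta\,b_j\sqrt{\log(e/w_j)} .
\end{equation}
For each $G_k$ of scale $j\le J$, put in $\cE$ the cells of level $j$ that
meet $G_k$. There are at most $Q+1$ of them, and their total length is at
most $\ell_k+2^{1-j}/Q\le(1+\delta/4)\ell_k$. Hence $|E|\le1-3\delta/4$, and
$\int_{E^c}u\le\|g\|_\infty\rho_n$. With $\eta=\delta/12$,
Proposition~\ref{prop:oracle} gives
\begin{equation}\label{eq:risk}
\big[n\,\esp(\hat\theta_n-\theta)^2\big]^{1/2}\le
C_\delta\Big(1+\sum_{j\le J,\ b_j>0}b_j\sqrt{\log(e/w_j)}
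+\|g\|_\infty\sqrt n\rho_n\Big).
\end{equation}
For $w_j=b_j/(1+B_n)$, the inequality $1+B_n\le\Gamma_n$ yields
\begin{equation}\label{eq:weights}
b_j\sqrt{\log(e/w_j)}\le\varphi(b_j)\sqrt{2\log(e\Gamma_n)},
\end{equation}
and the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Fix $m\ge2$ with $1/m\le1-\sum\ell_k$. By~\eqref{eq:LL}, \eqref{eq:rho}
and~\eqref{eq:risk}, $\hat\theta_n^{(m)}$ is $\sqrt n$-consistent. Hence
$\sqrt n(\check\theta_n-\theta)_+=O_\pr(1)$. In the other direction,
Proposition~\ref{prop:oracle}~i) gives
\[
\pr\big(\sqrt n(\theta-\check\theta_n)>x\big)\le\sum_{m\ge2}\frac{81m^2}{(m^2+x)^2},
\]
which tends to zero as $x\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:efficient}}\label{sec:proof_onestep}

The estimator has three parameters: a large number $K\ge1$, a small number
$\eta$ and a large integer $i$. They are chosen at the end, in this order,
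and depend only on $\ell$ and $\epsilon$. The statistic
in~\eqref{eq:onestep} uses this $\eta$ and $w_j=b_j/(1+B_n)$. We set
$\tilde\theta_n=0$ if $J<i$ or if $\cA$ is empty.

\paragraph{The preliminary estimate.}
Let $\hat\theta_n$ be the estimator of Theorem~\ref{thm:upper}.
Under~\eqref{eq:C}, $\sqrt n\rho_n\to0$. So~\eqref{eq:risk}
and~\eqref{eq:weights} give
$\limsup n\esp(\hat\theta_n-\theta)^2\le C_\ell$, with a constant that does
not depend on $g$. Let $\hat t$ be the largest point of $\cT$ not exceeding
$\hat\theta_n+3K/\sqrt n$. With probability at least $1-C_\ell/K^2-o(1)$, it
belongs to
\[
\cT_K=\cT\cap[\theta+K/\sqrt n,\ \theta+4K/\sqrt n],
\]
a set with at most $4K$ elements.

\paragraph{The family $\cA$.}
Let $\hat g$ be an $L^1$-consistent histogram based on the first
$\lfloor n^{1/4}\rfloor$ observations. Let $\hat Z$ minimise the integral of
$\hat g$ among sets of measure $\delta$. Since $|Z|=\delta$,
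\[
\int_{\hat Z}u=\int_{\hat Z}g-\int_Zg\le2\|\hat g-g\|_1 .
\]
As $u>0$ outside $Z$, it follows that $|\hat Z\triangle Z|\to0$ in
probability. Note also that $Z$ is the complement of $\bigcup G_k$ up to a
null set.

Mark a cell $I\in\cD_i$ if $|I\cap\hat Z|<|I|/2$. Let $\cA$ consist of the
cells of $\cD_i$ that are neither marked nor adjacent to a marked cell. Call
$G_k$ long if $\ell_k>2^{-i}$, and short otherwise. Put
$\sigma_i=\sum_k\min(\ell_k,2^{-i})$, so that $\sigma_i\to0$ as $i\to\infty$.
We claim that, with probability tending to one,
\begin{equation}\label{eq:good}
A\text{ meets no long interval}\quad\text{and}\quad|A\triangle Z|\le8\sigma_i .
\end{equation}
With probability tending to one, all cells contained in a long interval are
marked. Any cell that meets a long interval is such a cell or is adjacent to
one. This gives the first assertion. It also gives $|A\setminus Z|\le\sigma$,
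where $\sigma$ is the total length of the short intervals. The marked cells
that meet no long interval, together with their neighbours, have total length
at most $6(\sigma+|\hat Z\triangle Z|)$. The cells that meet a given long
interval, together with their neighbours, cover a length at most
$4\cdot2^{-i}$ outside it. Thus
$|A\triangle Z|\le7\sigma_i+6|\hat Z\triangle Z|$, and~\eqref{eq:good}
follows. We take $i$ so large that~\eqref{eq:good} implies $|A|\ge\delta/2$.

Replacing the first $\lfloor n^{1/4}\rfloor$ observations by independent
copies changes $\omega_n(Z)$ and every $S_t(\cA;\omega_n)$ by at most
$n^{1/4}=o(\sqrt n)$. Below we bound the error of~\eqref{eq:onestep}
simultaneously for all $t\in\cT_K$. For this purpose we may therefore treat
$\cA$ as a fixed family satisfying~\eqref{eq:good}.

\paragraph{Linearisation.}
Split the sample into the null points $\omega$ and the alternative points
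$\omega'$. The configuration $\omega$ consists of a binomial $(n,\theta)$
number of independent uniform points. Take independent Poisson numbers of
points from the same uniform sequence to construct Poisson processes
$\pi^\pm$ with intensities $n\theta\pm K\sqrt n$. By Chebyshev's inequality,
the event $\Omega=\{\pi^-\subset\omega\subset\pi^+\}$ has probability at
least $1-4/K^2$ for large $n$.

Fix $t\in\cT_K$, and put $W(\nu)=\nu(A)-nt|A|-S_t(\cA;\nu)$ for a
configuration $\nu$. By parts i) and iv) of Lemma~\ref{lem:tree}, $W$ is non
decreasing in $\nu$, and
\[
\esp|W(\pi^\pm)|\le\sqrt n\,(5Kp+\sqrt p).
\]
For $i\le j\le J$, consider the cells of level $j$ that lie in $A$ and meet
an interval of scale $j$. Let $\cE$ be the family of maximal cells among all
of these. Its union has measure $|E|\le2\sigma_i$. On $\Omega$, parts i)
and~v) of Lemma~\ref{lem:tree} show that
$|S_t(\cA;\omega_n)-\omega(A)+nt|A||$ is at most
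\[
Y_t=|W(\pi^-)|+|W(\pi^+)|+\omega'(A\setminus E)
+\sum_{I\in\cE}\big(2\tau_I-S_t(I;\pi^-)\big).
\]
All terms of $Y_t$ are non negative. By Lemma~\ref{lem:tree}~iv),
\eqref{eq:cost}, \eqref{eq:weights} and $p\le3\eta$,
\begin{equation}\label{eq:Y}
\frac{\esp Y_t}{\sqrt n}\le30K\eta+2\sqrt{3\eta}+\|g\|_\infty\sqrt n\rho_n
+C_{\eta,\ell}\sum_{j\ge i}\varphi(b_j)+10K\sigma_i .
\end{equation}

\paragraph{Conclusion.}
We have $\omega_n(Z)=\omega(Z)$ almost surely. On $\Omega$ it follows that
\[
\max_{t\in\cT_K}\sqrt n\,\Big|t+\frac{S_t(\cA;\omega_n)}{n|A|}-\theta_n^\star\Big|
\le\frac2{\delta\sqrt n}\sum_{t\in\cT_K}Y_t
+\frac1{\sqrt n}\Big|\frac{\omega(A)}{|A|}-\frac{\omega(Z)}\delta\Big| .
\]
The second moment of the last term is at most
\[
\int\Big(\frac{\ind_A}{|A|}-\frac{\ind_Z}\delta\Big)^2
=\frac{|A\triangle Z|}{\delta|A|}\le\frac{16\sigma_i}{\delta^2}.
\]
Choose $K$ with $(C_\ell+4)/K^2\le\epsilon/2$. By~\eqref{eq:Y}
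and~\eqref{eq:C}, we can then choose $\eta$, and finally $i$, so that the
upper bound for the maximum has expectation at most $\epsilon^2/2+o(1)$.
Markov's inequality completes the proof.\qed

\appendix
\section{Appendix. Proofs of the lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:prior}}

All indices $i,j$ run over $\{0,\dots,J\}$. Put
$r_j=\lfloor a_j2^{j/2}/2\rfloor$ and $\beta_j=r_j2^{-j/2}$, so that
\[
\beta_j\le a_j\le2\beta_j+2^{1-j/2}.
\]
We replace $a_j$ by a slowly varying majorant and define the heights $h_j$ by
\[
\bar a_j=\max\Big\{2^{-(J-j)/4},\ \max_ia_i2^{-|i-j|/4}\Big\}\le1,\qquad
h_j=\epsilon\sqrt{\log(e/\bar a_j)} .
\]
Then $h_J=\epsilon$, $\sum\bar a_j^{3/2}\le C$,
$\sum\bar a_j\le C(1+\sum\beta_j)$, and
\begin{equation}\label{eq:slow}
\bar a_i\le2^{|i-j|/4}\bar a_j,\qquad h_i\le h_j\sqrt{1+|i-j|}.
\end{equation}

Let $\psi$ be a $C^\infty$ probability density on $\mathbb R$ supported in
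$[0,1/2]$. Regard $\psi_j(x)=2^{j/2}\psi(2^jx)$ as a function on the circle
$\mathbb R/\mathbb Z$. For $1\le r\le r_j$, let $Y_{jr}$ be uniform on
$[(r-1)/r_j,r/r_j)$, all these variables being independent. Define
\[
U_j=h_j\sum_{r=1}^{r_j}\psi_j(\cdot-Y_{jr}),\qquad U=\sum_jU_j .
\]
Each bump of $U_j$ is supported in an arc of length $2^{-j-1}$, and hence in
two intervals of that length. This gives ii). A point lies in at most two of
these arcs, so $U_j\le Ch_j2^{j/2}$. Since $h_j\le\epsilon\sqrt{1+J-j}$,
summing over $j$ gives i).

We have $m=\sum h_j\beta_j\ge\epsilon\sum\beta_j$. For $\beta_j>0$,
\[
\log(e+1/\beta_j)\le2\log(e/\bar a_j)+\log(\bar a_j/\beta_j),
\]
so $\varphi(\beta_j)\le\sqrt2\,\beta_jh_j/\epsilon+\bar a_j$. Also
$\varphi(a_j)\le2\varphi(\beta_j)+2\varphi(2^{-j/2})$. Summing over $j$
gives~iii).

To prove iv), fix a realisation of $U'$ and put $H_i=U_i'-h_i\beta_i$. Then
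$\int H_i=0$, and
\[
\|H_i\|_\infty\le Ch_i2^{i/2},\qquad\|H_i\|_1\le2h_i\beta_i,\qquad
\sup_x\Big|\int_0^xH_i\Big|\le2h_i2^{-i/2}.
\]
The last bound comes from the stratification: the number of points $Y'_{ir}$
in any arc of length $x$ differs from $r_ix$ by at most $2$, and
$\int\psi_i=2^{-i/2}$. Let $z_{ij}(y)=\int\psi_j(x-y)H_i(x)\,dx$. We use the
first bound when $i\le j$. When $i>j$, we integrate by parts and use the
third bound together with $\|\psi_j'\|_1=C2^{j/2}$. With the second bound for
the $L^1$ norm, we obtain
\[
\|z_{ij}\|_\infty\le Ch_i2^{-|i-j|/2},\qquad
\|z_{ij}\|_1\le2h_i\bar a_i2^{-j/2}.
\]
Put $z_j=\sum_iz_{ij}$, which has integral zero. By~\eqref{eq:slow} and the
inequality $\|z\|_2^2\le\|z\|_1\|z\|_\infty$,
\[
\|z_j\|_\infty\le Ch_j,\qquad
\|z_j\|_2\le C2^{-j/4}\sum_ih_i\sqrt{\bar a_i}\,2^{-|i-j|/4}
\le C2^{-j/4}h_j\sqrt{\bar a_j}.
\]
Now $\int(U-m)(U'-m)=\sum_{j,r}h_jz_j(Y_{jr})$. By independence and the
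inequality $\log y\le y-1$,
\begin{align*}
\log\esp\Big[\exp\int(U-m)(U'-m)\ \Big|\ U'\Big]
&\le\sum_jr_j\int_0^1\big(e^{h_jz_j}-1-h_jz_j\big)\\
&\le C\sum_j\bar a_j^2h_j^4e^{Ch_j^2}\\
&=C\epsilon^4\sum_j\bar a_j^2\log^2(e/\bar a_j)\,(e/\bar a_j)^{C\epsilon^2}.
\end{align*}
If $C\epsilon^2\le1/4$, this is at most $C'\epsilon^4\sum\bar a_j^{3/2}$,
which is less than $\log2$ when $\epsilon_0$ is small enough.\qed

\subsection{Proof of Lemma~\ref{lem:moments}}

Fix a small $\kappa>0$ depending only on $M$. It is enough to prove that
$\sqrt{nR_n}\ge cD/\log^2D$ when $D\ge D_0$, where $D_0$ is large in terms of
$\kappa$. Since $\sum_js_j2^{-j}\le2$, we have $D\le2\sqrt n$, so $n$ is
large as well.

\paragraph{Allocation of the scales.}
Put $\alpha_j=\min(1,\sqrt{2^j/n})$, $m_j=s_j2^{-j}\alpha_j$ and
$m=\sum_jm_j=D/\sqrt n$. The scales with $s_j<2^{j/4}$ contribute at most
$7/\sqrt n$ to $m$. Those with $\alpha_j<m/8$ contribute at most $m/4$. So
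there is a finite set $\mathcal J$ of scales such that
\[
s_j\ge2^{j/4}\ \text{ and }\ \alpha_j\ge m/8\quad(j\in\mathcal J),\qquad
m':=\sum_{j\in\mathcal J}m_j\ge m/2 .
\]
Cut $[0,1]$ into zones of lengths $m_j/m'\ge2^{-j}/8$, for $j\in\mathcal J$.
Cut zone $j$ into $N_j=\lceil2^{j+1}m_j/m'\rceil$ equal bins. Each bin has
length at most $2^{-j-1}$, and $N_j\le20s_j\alpha_j/m$.

\paragraph{Matching moments.}
Let $K=\lceil\log D\rceil$, $a=\kappa^2m/K^2$ and
$\zeta_j=\kappa m/\alpha_j\le8\kappa$. Then
$aK^2=\zeta_j\kappa\alpha_j$ and $N_j\zeta_j\le20\kappa s_j$. Let
$\|\cdot\|$ be the supremum norm on $[a,a+\kappa\alpha_j]$. Markov's
inequality for polynomials states that
$\|P'\|\le2K^2\|P\|/(\kappa\alpha_j)$ when $\deg P\le K$. Iterating it in the
Taylor expansion at $a$ gives
\[
|P(0)-P(a)|\le(e^{2\zeta_j}-1)\|P\|\le4\zeta_j\|P\| .
\]
By the Hahn--Banach and Riesz theorems, the functional
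$P\mapsto P(0)-P(a)$ is represented by a signed measure $\mu^+-\mu^-$ on this
interval, with total variation at most $4\zeta_j$. Taking $P=1$ shows that
$\mu^+$ and $\mu^-$ have the same mass $q_j\le2\zeta_j$. Writing
$\mathrm{Dir}_x$ for the point mass at $x$, we define
\[
\nu_{0j}=\frac{\mathrm{Dir}_0+\mu^-}{1+q_j},\qquad
\nu_{1j}=\frac{\mathrm{Dir}_a+\mu^+}{1+q_j}.
\]
These are probability measures on $[0,2\kappa\alpha_j]$. Their $r$-th moments
agree for $r\le K$, and differ by at most $5\zeta_j(2\kappa\alpha_j)^r$ for
$r>K$.

\paragraph{The two priors.}
Under prior $\iota\in\{0,1\}$, draw $\xi_I\sim\nu_{\iota j}$ independently
for each bin $I$ of each zone $j$. Let $\lambda=1+\xi_I$ on $I$, and put
$\Lambda=\int\lambda\in[1,2]$ and $g=\lambda/\Lambda$. Then
$g\le1+2\kappa\le M$.

The number of bins of zone $j$ with $\xi_I\ne\iota a$ is binomial with mean
at most $40\kappa s_j$. By Chebyshev's inequality, the probability that it
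exceeds $s_j$ for some $j$ is at most
$\sum_{j\in\mathcal J}160\kappa/s_j\le1/20$. Outside this event,
$g\in\cP_\ell(M)$ and $\theta=(1+\iota a)/\Lambda$.

The mean $\bar\Lambda$ of $\Lambda$ is the same under the two priors, and
\[
\Var\Lambda\le\sum_jN_jq_j(2\kappa\alpha_j2^{-j})^2\le C/n .
\]
Since $\sqrt n\,a=\kappa^2D/K^2$ is large, under prior $\iota$ we have, with
probability at least $9/10$,
\begin{equation}\label{eq:sep}
g\in\cP_\ell(M)\quad\text{and}\quad
\big|\theta-(1+\iota a)/\bar\Lambda\big|\le a/8 .
\end{equation}
The two centres $(1+\iota a)/\bar\Lambda$ are at distance at least $a/2$.

\paragraph{Distance between the mixtures.}
Suppose first that we observe a Poisson process with intensity $2n\lambda$.
The bin counts are sufficient, and they are independent under each prior. For
a bin $I$ of zone $j$, let $v=2n|I|$, let $\Pi$ be the Poisson law with mean
$v$, and let $\Pi_\iota$ be the law of the count under prior $\iota$. Since
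$\Pi_0\ge\Pi/2$, the squared Hellinger distance between $\Pi_0$ and $\Pi_1$
is at most
\begin{align*}
2\sum_{k\ge0}\frac{(\Pi_0(k)-\Pi_1(k))^2}{\Pi(k)}
&=2\iint e^{v\xi\xi'}\,d(\nu_{0j}-\nu_{1j})(\xi)\,d(\nu_{0j}-\nu_{1j})(\xi')\\
&\le50\zeta_j^2\sum_{r>K}y^r,
\end{align*}
where $y=4\kappa^2v\alpha_j^2\le4\kappa^2\le e^{-3}$. Moreover
$\zeta_j^2y=8\kappa^4D^2|I|$. Summing over the bins, the squared Hellinger
distance between the two mixtures is at most $CD^2e^{-3K}\le C/D$.

The process has at least $n$ points with probability at least $1-2/n$. In
that case, given $\lambda$, a random selection of $n$ of them is an
independent sample from $g$. Hence, for large $D_0$, the two mixture laws of
$(X_1,\dots,X_n)$ are within total variation distance $1/2$.

The test that picks the centre nearest to $\hat\theta_n$ therefore errs with
probability at least $1/4$ under one of the priors. By~\eqref{eq:sep}, with
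probability at least $1/4-1/10$ under that prior, we have both
$g\in\cP_\ell(M)$ and $|\hat\theta_n-\theta|\ge a/8$. Thus $R_n\ge ca^2$, as
required.\qed

\subsection{Proof of Lemma~\ref{lem:tree}}

i) This follows by induction on the level, because $v\mapsto\min(v,\tau)$ is
non decreasing and $1$-Lipschitz.

ii) Write $X\preceq Y$ if $\esp\Phi(X-\esp X)\le\esp\Phi(Y-\esp Y)$ for every
differentiable convex $\Phi$ with at most exponential growth. All the
variables below have exponential moments of every order. The relation is
transitive and is preserved by independent sums.

We have $\min(V,\tau)\preceq V$. Indeed, let $X$ and $W$ be the centred
versions of $\min(V,\tau)$ and $(V-\tau)_+$. Then
\[
\Phi(V-\esp V)=\Phi(X+W)\ge\Phi(X)+\Phi'(X)W .
\]
Both $\Phi'(X)$ and $W$ are non decreasing functions of $V$, and
$\esp W=0$. Hence $\esp[\Phi'(X)W]\ge0$.

The restrictions of $\pi$ to disjoint cells are independent. By induction,
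\[
S_t(I;\pi)\preceq V_t(I;\pi)\preceq\pi(I)
\]
for every cell, and so $F(\pi)\preceq\pi(A)$.

iii) For $I\in\cD_j$, the variable $V_t(I;\pi_t)$ is centred, and by the proof
of ii) its variance is at most $n2^{-j}$. The recentring term is therefore at
most $\sqrt{n2^{-j}}\le\tau_j$.

iv) By the proof of ii), the moment generating function of $V_t(I;\pi_t)$ is
at most that of a centred Poisson variable with mean $n2^{-j}$. Bernstein's
inequality gives
\[
\pr\big(V_t(I;\pi_t)>\tau_j-1\big)\le e^{-x_j}=p_j .
\]
By monotonicity, the same bound holds for $\pi_s$ with $s\le t$. Let
$x\in A$. If $V_t(I;\pi_s)\le\tau_I-1$ for every cell $I$ containing $x$,
then $\nabla_xF(\pi_s)=1$. There is one such cell at each level, so
\[
\pr\big(\nabla_xF(\pi_s)\ne1\big)\le p .
\]
For a functional $H$ with bounded increments, we have
\[
\frac d{ds}\esp H(\pi_s)=n\int_0^1\esp\nabla_xH(\pi_s)\,dx,\qquad
\Var H(\pi_s)\le ns\int_0^1\esp\big(\nabla_xH(\pi_s)\big)^2dx .
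\]
The identity follows by differentiating the Poisson probabilities of the
total number of points. The inequality is the Poincar\'e inequality for
Poisson processes \citep[Chapter~18]{LP}. Apply the identity to $F$ and
integrate from $s$ to $t$, using $\esp F(\pi_t)=0$. Then apply the inequality
to $H(\omega)=\omega(A)-F(\omega)$.

v) The lower bound follows from i). We prove the upper bound for
$F=S_t(I;\cdot)$, with $\cE$ restricted to the cells contained in $I$, for
every cell $I$ that is not strictly contained in a member of $\cE$. If
$I\in\cE$, it follows from iii). If $I$ is disjoint from $E$, it follows
from~i). Otherwise, by induction, it holds for the two halves of $I$. It then
holds for $I$, because truncation is non decreasing and $1$-Lipschitz.
Summing over $I\in\cA$ completes the proof.\qed

\end{document}
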